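# Characterizing Low-Degree Noise in Layers of Gates: Size-Independent Sample Complexity with a Degree-Independent Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an $n$-qubit channel of any fixed Pauli degree $d$ can be learned to $\ell_2$-error $\epsilon$ from $O_d(\epsilon^{-17}\log(1/\delta))$ nonadaptive experiments with random Pauli inputs and measurements. In earlier size-independent or logarithmic bounds, the exponent of $1/\epsilon$ grew linearly with $d$, even when entangled operations were allowed. The bound for single-qubit operations also grew with $n$. Our guarantee extends to the noise following a full layer of one- and two-qubit gates from any finite set. Non-Clifford gates require only some additional single-qubit bases. We also prove that, for large $n$, every protocol needs $\Omega(\epsilon^{-4})$ uses of the channel. The main ingredient is a covering theorem for low-degree polynomials with values on a sphere.

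## I. Introduction

Error mitigation and correction rely on a quantitative description of device noise, including coherent errors and crosstalk. Unrestricted process tomography is exponentially expensive, so scalable methods assume some structure. Examples are Pauli noise [3], decaying conditional mutual information along a chain [4], and low Pauli degree [1, 2, 5]. The last assumption allows coherent and correlated errors without reference to a geometry.

Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [2] learn degree-$d$ channels in $\ell_2$-distance from $\exp(\tilde O(d^2+d\log(1/\epsilon)))\log(1/\delta)$ uses, with Choi states and swap tests. Crupi, Cirac and Baccari [1, Theorem 1] need only single-qubit Pauli operations and $\epsilon^{-O(d)}\log(n/\delta)$ uses. The exponent in their proof is at least $4d+6$. They also undo a known gate layer in postprocessing. Their bound then gains a factor $n$, and a factor exponential in the number of qubits acted on by non-Clifford gates.

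Both works follow Eskenazis and Ivanisvili [6]: a Bohnenblust–Hille inequality reduces the problem to $\epsilon^{-O(d)}$ coefficients, which are then estimated. That inequality uses only boundedness. In this work we use exact trace preservation, and show that a channel can be described to precision $\epsilon$ with polynomially many parameters. The degree of this polynomial does not depend on $d$. We also remove all dependence on $n$ and on the number of non-Clifford gates.

Section II states the problem and the results. Section III describes the protocol, and Sec. IV treats gate layers. Section V discusses limitations. The formal statements and proofs are in the appendices.

## II. Problem setting

Let $I_d$ index the Pauli strings of weight at most $d$, where $d\ge1$. A channel, always meaning a completely positive trace-preserving map, has degree at most $d$ if

$$
\mathcal E(\rho)=\sum_jK_j\rho K_j^\dagger=\sum_{\alpha,\beta\in I_d}\chi_{\alpha\beta}\,\sigma_\alpha\rho\,\sigma_\beta .
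$$

The process matrix $\chi$ is positive semidefinite with trace one. As in [1, 2], the $\ell_2$-distance between channels is the Frobenius distance $\|\chi-\chi'\|_2$.

The qubits are partitioned into *sites* of one or two qubits. Site $b$ carries a known gate $U_b$ from a fixed finite set $\mathcal G$, which may contain the identity. We can apply $\mathcal C=\mathcal E\circ\mathcal U$, where $\mathcal U$ is conjugation by $\bigotimes_bU_b$. Single-qubit preparations and measurements are ideal.

Our main result (Theorem 2) is that $\mathcal E$ can be learned to $\ell_2$-error $\epsilon$, with failure probability $\delta$, from

$$
M\le C\,\epsilon^{-p}\log(1/\delta)\qquad\text{for any fixed } p>\min\{16,\;2d+4\} \tag{1}
$$

uses of $\mathcal C$. The constant $C$ depends only on $d$, $p$ and $\mathcal G$. The exponent is smaller than that of [1] for every $d$, and it stays bounded as $d$ grows. No bound of this form holds with $p<4$ (Theorem 3).

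## III. Tomography protocol

A *setting* at a site is a pair of product bases, one for the input and one for the output. A *design* is a probability distribution on finitely many settings. In each round, every site independently draws a setting, prepares a uniformly random vector $|s\rangle$ of the input basis, and observes a vector $|y\rangle$ of the output basis.

Let $z$ record the setting, $s$ and $y$, and let $w_z$ be the probability of that setting and input. For an operator $A=\sum_aA_a\sigma_a$ on the site, put $\ell_z(A)=\sqrt{w_z}\,\langle y|AU_b|s\rangle$. Then

$$
\Pr[\vec z\,]=\sum_j\Big|\Big(\bigotimes_b\ell_{z_b}\Big)(K_j)\Big|^2,\qquad \sum_z|\ell_z(A)|^2=\sum_a|A_a|^2. \tag{2}
$$

Call $z$ a *flag* if $\ell_z(\mathbb 1)=0$, so that it cannot occur without noise. A design is *admissible* if it gives positive probability to every Pauli setting, and there are real numbers $c_z$, vanishing outside the flags, with

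$$
\sum_zc_z|\ell_z(A)|^2=\sum_{a\ne0}|A_a|^2\quad\text{for all }A. \tag{3}
$$

Pauli settings are informationally complete, so there are functions $g_{aa'}$ satisfying

$$
\sum_zg_{aa'}(z)\,\ell_z(\sigma_c)\overline{\ell_z(\sigma_{c'})}=\delta_{ac}\delta_{a'c'}. \tag{4}
$$

By (2) and (3), we may and do take $g_{00}(z)=1-c_z$. The product $G_{\alpha\beta}=\prod_bg_{\alpha_b\beta_b}(z_b)$ has mean $\chi_{\alpha\beta}$. For idle qubits this is the construction of [1], where $g_{00}$ equals $-7/2$ on flags and $1$ elsewhere.

Reference [1] bounds the variance of each entry. We prove a bound for all linear combinations (Lemma 6): if $W$ is Hermitian and supported on $I_d\times I_d$, then

$$
G_W=\sum_{\alpha,\beta}\overline{W_{\alpha\beta}}\,G_{\alpha\beta}\quad\text{satisfies}\quad \mathbb E\,G_W=\operatorname{Tr}(W\chi),\qquad \mathbb E|G_W|^2\le C^d\|W\|_2^2. \tag{5}
$$

The first rounds locate the relevant qubits from their flags, as in junta testing [7]. The remaining rounds use (5) to select a channel from a finite list, at a cost logarithmic in the length of the list.

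The main difficulty is to make the list short. Trace preservation makes the Kraus operators into the coordinates of a polynomial map from a Boolean cube to a unit sphere. In Appendix A we show that, on the relevant qubits, one such coordinate can be specified to precision $\epsilon$ with $\epsilon^{-12-o(1)}$ bits. Only $O(\epsilon^{-2})$ Kraus operators matter, and selection costs a further factor $\epsilon^{-2}$. This gives the exponent 16.

## IV. Classical postprocessing

The ideal gates enter only through the functions in (4), so they are never inverted on the device. All that is needed is an admissible design for each gate.

For Clifford gates, including the identity, uniformly random Pauli settings are admissible (Lemma 5). Thus (1) holds for exactly the data collected in [1]. Every other one- or two-qubit gate has an admissible design with at most 225 additional product settings. These settings supply outcomes that the ideal gate never produces, an idea familiar from gate verification [8]. They avoid the exponential variance observed in [1] for a layer of $T$ gates.

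For all these layers, (5) gives every entry of $\chi$ an estimator of constant variance. Since $\|\mathcal E-\mathcal E'\|_\diamond\le\sum|\chi_{\alpha\beta}-\chi'_{\alpha\beta}|$ [1], entrywise median-of-means estimation also achieves diamond error $\epsilon$ with $O(n^{4d}\epsilon^{-2}\log(n/\delta))$ rounds.

## V. Conclusion

For every fixed degree, the optimal exponent of $1/\epsilon$ in size-independent tomography lies between 4 and 16. Nonadaptive single-qubit operations attain the upper bound, also after a non-Clifford layer.

The result concerns samples at fixed $d$. Our constant grows very quickly with $d$, so earlier bounds may be better when $d$ grows. The selection step is an exhaustive search and is not time-efficient. We also assume exactly low degree and exact trace preservation. Relaxing these assumptions and finding the optimal exponent remain open.

## Appendix A: Polynomials with values on a sphere

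Let $\mathcal K_{N,D}$ be the set of functions $f(x)=\langle u,F(x)\rangle$ on $\{\pm1\}^N$. Here $F$ is a polynomial of degree at most $D$ with values in a real Euclidean space of any dimension, $\|F(x)\|=1$ for all $x\in\{\pm1\}^N$, and $\|u\|\le1$.

We will bound the covering numbers of this class. We define a set of test tensors, show that its polar has a small cover, and then show that the coefficients of $F$ pair weakly with every test tensor.

The definition of the tests is inspired by tangles [10]. The factorization of networks is inspired by the separator decompositions used in sum-of-squares lower bounds [9]. We also use the ideas of reflection positivity [11] and tensor-train truncation [12]. No result from these works is assumed. All constants $C$ are independent of $N$ and $F$.

### 1. Test tensors

Put $E=\mathbb R^N$ and $\eta=N^{-1/2}$, with $N\ge2$. A tensor has a set $I$ of legs, each a copy of $E$, with $1\le|I|\le D$. Let $\mathcal B$ be the Euclidean unit ball. For $S\subseteq I$, let $\mathcal L_S$ consist of the tensors in $\mathcal B$ that have operator norm at most $\eta$ as matrices between $S$ and $I\setminus S$.

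Suppose that $\emptyset\ne O\subseteq I$, that $u$ has legs $(I\setminus O)\cup\{*\}$, and that $V:E\to E^{\otimes O}$ is linear. We write $Vu$ for the result of applying $V$ to the leg $*$. A *chain* is a sequence $S_0\subset\dots\subset S_m$ of subsets of $I$, with $m\ge0$, that adds one leg at a time.

Starting from $\mathcal Z_0=\mathcal B$, define for all leg sets simultaneously

$$
\mathcal Z_t[O]=\operatorname{conv}\big(\mathcal L_O\cup\{Vu:\ u\in\mathcal Z_t,\ \|V\|_{\rm op}\le1\}\big),\qquad \mathcal Z_t[\emptyset]=\mathcal Z_t,
$$

$$
\mathcal R_t(L)=\bigcap_{O\subseteq I\setminus L}\mathcal Z_t[O]\ \text{ if }|L|\ge2,\qquad \mathcal R_t(L)=\{0\}\ \text{ if }|L|\le1,
$$

$$
\mathcal Z_{t+1}=\bigcap_{\rm chains}\operatorname{conv}\big(\mathcal R_t(S_0)\cup\mathcal L_{S_0}\cup\dots\cup\mathcal L_{S_m}\cup\mathcal R_t(I\setminus S_m)\big). \tag{A1}
$$

The sets $\mathcal Z_t$ are compact, convex, symmetric and invariant under renaming legs. By induction, $\eta\mathcal B\subseteq\mathcal Z_{t+1}\subseteq\mathcal Z_t\subseteq\mathcal B$. We write $\mathcal A^\circ=\{f:\langle f,h\rangle\le1\text{ for all }h\in\mathcal A\}$ for the polar of $\mathcal A$.

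**Lemma 1.** *The set $\mathcal Z_t^\circ$ is covered by $\exp(CN^3\log N)$ Euclidean balls of radius $C$, where $C=C(D,t)$.*

*Proof.* The case $t=0$ is trivial. Assume the claim for $t$. By doubling the radius we may take the centers in $\mathcal Z_t^\circ\subseteq\sqrt N\mathcal B$.

The polar of the intersection (A1) lies in the sum of the polars of its members, and the number of chains is bounded. It therefore suffices to fix a chain and cover the tensors $f$ that lie in the polars of $\mathcal R_t(S_0)$, $\mathcal R_t(I\setminus S_m)$ and every $\mathcal L_{S_i}$.

*Low rank.* The polar of $\mathcal L_S$ is the convex hull of $\mathcal B$ and the trace-norm ball of radius $\sqrt N$. In the latter ball, the squared singular values after the $N$th sum to at most one. Hence every element of $\mathcal L_S^\circ$ has norm at most $\sqrt N$ and lies within distance one of a matrix of rank at most $N$. In particular, there are orthogonal projections $Q_i$ of rank at most $N$, acting on the legs $I\setminus S_i$, with $\|f-Q_if\|\le1$.

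*The ends of the chain.* We find a subspace $W\subseteq E^{\otimes S_0}$, from a fixed list of length $\exp(CN^3\log N)$, such that

$$
\dim W\le CN^2,\qquad\|(1-\Pi_W)f\|\le C,
$$

where $\Pi_W$ is the orthogonal projection. If $|S_0|\le1$, take the whole space.

Otherwise $f\in\mathcal R_t(S_0)^\circ$ gives $f=\sum_{O\subseteq I\setminus S_0}f_O$ with $f_O\in\mathcal Z_t[O]^\circ$. For $O\neq\emptyset$ we have $f_O\in\mathcal L_O^\circ$, so some isometry $V_O:E\to E^{\otimes O}$ satisfies $\|f_O-V_OV_O^{\mathsf T}f_O\|\le1$. Moreover, $V_O^{\mathsf T}f_O\in\mathcal Z_t^\circ$. Thus $\|f_O-V_Oa_O\|\le C$ for one of the centers $a_O$. For $O=\emptyset$ the same holds with $V_O$ omitted.

View each $a_O$ as a matrix with rows indexed by the legs $S_0$. At most $N/\eta^2=N^2$ of its singular values exceed $\eta$. Let $W$ be the span of the corresponding left singular vectors, over all $O$. It depends only on the centers.

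The maps $V_O$ act outside $S_0$. Hence $(1-\Pi_W)f$ is the sum of a matrix of operator norm at most $C\eta$ and one of Euclidean norm at most $C$. Applying $Q_0$ gives $\|(1-\Pi_W)f\|\le1+C\eta\sqrt N+C$, as required. The same construction gives a subspace $W'$ on the legs $I\setminus S_m$.

*The interior.* Set $\widetilde W_0=W$. Successively let $W_i\subseteq\widetilde W_i$ be the column space of $\Pi_{\widetilde W_i}Q_if$, and let $\widetilde W_{i+1}=W_i\otimes E$. Then $\dim W_i\le N$ and

$$
\|(1-\Pi_{W_i})f\|\le\|(1-\Pi_{\widetilde W_i})f\|+1.
$$

So $f$ is within distance $C$ of $(\Pi_{W_m}\otimes\Pi_{W'})f$. Given orthonormal bases of $W$ and $W'$, this tensor is specified by the $m+1$ isometric inclusions $W_i\subseteq\widetilde W_i$ and one matrix of Euclidean norm at most $\sqrt N$. Each has at most $CN^3$ entries. Rounding the entries to multiples of $N^{-2}$ changes each matrix by at most $C/\sqrt N$, and the tensor by at most $C$. There are at most $\exp(CN^3\log N)$ possible results. ∎

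### 2. Factorization of networks

A *network* $\Gamma$ is a finite simple bipartite graph, with a fixed two-coloring and a tensor at each vertex. Each edge contracts one leg at each endpoint, and the other legs are *open*. Write $|\Gamma|$ for the number of vertices. The network has *level $t$* if all its tensors lie in $\mathcal Z_t$.

A *split* declares each open leg left, right or pinned. Pinned legs are contracted with standard basis vectors. The network then becomes a matrix, with rows indexed by the left legs and columns by the right legs.

**Lemma 2.** *Let $H$ be a split network with tensors in $\mathcal B$. Let $U$ be a subset of one color class, and order the other class linearly. Suppose that each $v\in U$ carries a tensor in $\mathcal L_{S_v}$, where $S_v$ consists of its left legs, its edges to an initial segment of the other class, and some of its pinned legs. Then $\|H\|_{\rm op}\le\eta^{|U|}$.*

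*Proof.* Extend the order to all vertices, placing each $v\in U$ just after its initial segment. This is consistent because vertices of the same color are not adjacent. Contracting in this order writes $H$ as a product of vertex matrices and unit vectors, each tensored with an identity. A pinned leg can be placed on either side of its vertex. Each vertex of $U$ contributes norm at most $\eta$, and every other factor at most one. ∎

Consider a vertex with tensor $h\in\mathcal Z_{t+1}$, left legs $L$ and right legs $R$. Take the chain from $L$ to $I\setminus R$ that adds the edges in the order of the neighbors, and then the pinned legs. By (A1),

$$
h=h^L+h^R+\hat h,\qquad h^L\in\mathcal R_t(L),\quad h^R\in\mathcal R_t(R), \tag{A2}
$$

where $\hat h$ is a sum of at most $D+1$ tensors of the kind required in Lemma 2.

A *branch* $X$ is a network whose open legs are divided into inputs and outputs, with **at most one output at each vertex**. We regard it as a linear map from inputs to outputs. The empty branch is the scalar 1. The *size* $s(X)$ is the total number of legs of its tensors plus the number of inputs. For a split network, $s(\Gamma)$ is the total number of legs plus the number of open legs.

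A split is *clean* if no leg is pinned and the vertices can be partitioned into two sets as follows: one set carries all left legs, the other carries all right legs, and the edges between them form a matching. Cutting this matching gives branches $Y,Y'$ with $\Gamma=Y^{\mathsf T}Y'$ and $s(Y)+s(Y')=s(\Gamma)$.

**Lemma 3.** *Let $\Gamma$ have level $t+D+1$ and a split that is not clean. Then $\Gamma$ is a finite linear combination, with total absolute weight at most $C(D,|\Gamma|)$, of matrices*

$$
(Y\otimes\mathbb 1)^{\mathsf T}\,M\,(Y'\otimes\mathbb 1).
$$

*Here $Y$ and $Y'$ are branches of level $t$ whose inputs are among the left and right legs respectively, and*

$$
\|M\|_{\rm op}\le\eta^{(|\Gamma|-|Y|-|Y'|)/2},\qquad s(Y)+s(Y')<s(\Gamma).
$$

*Only the matrices $M$ depend on the values of the pinned legs.*

*Proof. Step 1: assign vertices to the two sides.* We maintain a left group $P$, a right group $P'$ and a middle group $H$. Initially all vertices are in $H$. Edges from $H$ to $P$ count as left legs of $H$, and edges to $P'$ count as right legs.

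If $H$ is empty, stop. Otherwise let $U$ be its larger color class, order the other class, and apply (A2) at every $v\in U$. Expand

$$
\bigotimes_{v\in U}\hat h_v=\bigotimes_{v\in U}(h_v-h_v^L-h_v^R)
$$

and solve for $\bigotimes_vh_v$. In the term $\bigotimes_v\hat h_v$ we stop. By Lemma 2, it is a sum of boundedly many terms with $\|H\|_{\rm op}\le\eta^{|H|/2}$.

In every other term, at least one vertex carries $h_v^L$ or $h_v^R$. Move these vertices to $P$ or $P'$ respectively. The remaining middle vertices still carry their original tensors, so we can repeat the procedure.

This ends with boundedly many terms. In each, let $O_v$, for $v\in P$, be the set of its legs that are neither left open legs nor edges within $P$. The group $P$ only grew, so $O_v$ is disjoint from the set $L$ used when $v$ moved. The tensor at $v$ therefore lies in $\mathcal Z_{t+D}[O_v]$. The same holds for $P'$.

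View $P$ as a map from its left open legs to $\bigcup_v O_v$, and $P'$ likewise. Up to sign, the term equals $(P\otimes\mathbb 1)^{\mathsf T}M_0(P'\otimes\mathbb 1)$. The matrix $M_0$ is a tensor product of $H$, identity wires and basis vectors, so $\|M_0\|_{\rm op}\le\eta^{|H|/2}$.

*Step 2: turn each side into a branch.* We *mark* some vertices of $P$ and process the marked vertices one at a time, in an order $w_1,w_2,\dots$. Let $O_v(j)$ consist of $O_v$ and the edges from $v$ to $w_1,\dots,w_j$. Passing to convex combinations, we maintain the following after $j$ steps.

- A marked vertex $v$ carries a tensor in $\mathcal L_{O_v(i)}$ for some $i\le j$.
- An unmarked vertex $v$ with $k$ processed neighbors carries $V_vu_v$, where $u_v\in\mathcal Z_{t+D-k}$ and $V_v:E\to E^{\otimes O_v(j)}$ has norm at most one. If $O_v(j)=\emptyset$, the map $V_v$ is absent.

For $j=0$ this follows from the definition of $\mathcal Z_{t+D}[O_v]$. Now choose an unprocessed marked vertex $w_{j+1}$, and let $v$ be any unmarked neighbor, joined to it by the leg $e$.

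If $O_v(j)$ is empty, let $V_v$ be the identity on $e$. Otherwise apply (A1) to $u_v$ with the chain $\{*\}\subset\{*,e\}$. Since $\mathcal R_{t+D-k-1}(\{*\})=\{0\}$, we obtain

$$
u_v\in\operatorname{conv}\big(\mathcal L_{\{*\}}\cup\mathcal Z_{t+D-k-1}[\{*,e\}]\big).
$$

Terms in $\mathcal L_{\{*\}}$ or $\mathcal L_{\{*,e\}}$ are sent by $V_v$ into $\mathcal L_{O_v(j)}$ or $\mathcal L_{O_v(j+1)}$. In these terms we mark $v$. The other terms have the form $V'u'$, and in these we replace $(V_v,u_v)$ by $((V_v\otimes\mathbb 1)V',u')$. This preserves both conditions. Levels never fall below $t$, since a vertex has at most $D$ neighbors.

Stop when every marked vertex has been processed. The tensors $u_v$ at the unmarked vertices form a branch $Y$ of level $t$. The map $P$ applies $Y$, then the maps $V_v$, and then the network of marked vertices.

Apply Lemma 2 to that last network. Its left legs are the sets $O_v$, its other open legs are right, the order is $w_1,w_2,\dots$, and $U$ is its larger color class. This gives $P=M_1(Y\otimes\mathbb 1)$ with $\|M_1\|_{\rm op}\le\eta^{(|P|-|Y|)/2}$. Treating $P'$ in the same way proves the norm bound. None of the decompositions used the values of the pinned legs.

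Finally, no vertex has gained legs, and each input of $Y$ or $Y'$ is an open leg of $\Gamma$. Hence $s(Y)+s(Y')\le s(\Gamma)$. Equality would require that no vertex was lost, that every open leg is an input, and that $|O_v|\le1$ for all $v$. The split would then be clean. ∎

### 3. Using the unit-norm condition

Extend $F$ multilinearly to $\mathbb R^N$. For $J\subseteq[N]$, let $F^J=\big(\prod_{j\in J}\partial_j\big)F$, and let $F_a^J=\nabla^aF^J(0)$. This is a symmetric vector-valued tensor. Its entry at $(i_1,\dots,i_a)$ is the Fourier coefficient $\hat F(J\cup\{i_1,\dots,i_a\})$ if the indices are distinct and outside $J$, and is zero otherwise.

**Lemma 4.** *For each $\theta\in(0,1)$ there are $T$ and $C$, depending only on $D$ and $\theta$, such that $\|\langle h,F^\emptyset_k\rangle\|\le C\eta^{1/2-\theta}$ for every $h\in\mathcal Z_T$ with $k$ legs.*

*Proof.* For a branch $X$ with $a$ inputs, put

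$$
\nu(X)^2=\sum_J\|XF^J_a\|^2,\qquad \mu(X)=\eta^{-|X|/2}\nu(X).
$$

These vanish if $a>D$. Parseval's identity gives $\sum_J\|F_a^J\|^2\le C$. Absorbing additional indices into $J$ gives, for every $b\ge0$,

$$
\sum_J\|(X\otimes\mathbb 1)F^J_{a+b}\|^2\le D!\,\nu(X)^2. \tag{A3}
$$

Fix $\theta_0=\theta/(2D)$ and $s_0=\lceil D/\theta_0\rceil$. All branches below have size at most $2s_0$.

*An initial bound.* The *double* $X\bar X$ consists of $X$ and a mirror copy, with each output joined to its copy. It is simple because each vertex has at most one output. It is bipartite when the mirror copy receives the opposite colors. Its size is $2s(X)$. In its *natural split*, the inputs of $X$ are left and those of the copy are right, and its matrix is $X^{\mathsf T}X$.

Suppose $X$ has level 1. Each color class of the double has at least $|X|-a$ vertices without open legs. At these vertices (A2) reads $h=\hat h$. Lemma 2 therefore gives $\|X^{\mathsf T}X\|_{\rm op}\le C\eta^{|X|-a}$. Consequently

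$$
\mu(X)\le C\eta^{-D},\qquad\text{and}\qquad \mu(X)\le C\ \text{ if }a=0. \tag{A4}
$$

*A potential.* Number the legs at each vertex. Give the vertices labels in $\{1,\dots,2s_0\}$, requiring that equal labels carry equal tensors. Every branch under consideration can be labeled, for example with distinct labels. Doubles and their pieces inherit labels. Forgetting the tensors leaves finitely many labeled shapes, independently of $N$.

For each label $\lambda$ and each tuple $c$ of at most $D$ elements of $\{0,\dots,2s_0\}$, let $\xi_{\lambda,c}$ be an independent uniform variable in $[1,2]$. Assign the value 0 to all inputs. For an assignment $\beta$ of nonzero values to the outputs, define

$$
\pi_X(\beta)=\sum\prod_v\xi_{\lambda(v),c(v)},\qquad \Omega(X)=\mathbb E\sum_\beta\pi_X(\beta)^2\ \ge1.
$$

The first sum runs over assignments of values in $\{1,\dots,2s_0\}$ to the edges, and $c(v)$ lists the values at the legs of $v$. The number $\Omega(X)$ depends only on the labeled shape.

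Let $s(X)\le s_0$. If a clean split cuts $X\bar X$ into $Y$ and $Y'$, then

$$
\Omega(X)=\mathbb E\sum_\beta\pi_Y(\beta)\pi_{Y'}(\beta)\le\sqrt{\Omega(Y)\Omega(Y')}. \tag{A5}
$$

If equality holds, then $Y$ and $Y'$ are the same linear map up to the order of their inputs. Indeed, the polynomials $\pi_Y(\beta)$ and $\pi_{Y'}(\beta)$ are then positive multiples of each other. Give all edges and outputs of $Y$ distinct values. The resulting monomial also occurs in $\pi_{Y'}(\beta)$, and it determines the labeled shape. Its factors are the vertices, zeros identify the inputs, nonzero values occurring twice identify the edges, and those occurring once identify the individual outputs.

Choose $\kappa>0$ so that $\kappa\log\Omega\le1/4$ for all shapes, and put

$$
\Phi(X)=s(X)-\kappa\log\Omega(X)\ \ge0.
$$

By finiteness, there is $\gamma\in(0,1/4]$ such that

$$
\Phi(Y)+\Phi(Y')\le2\Phi(X)-2\gamma \tag{A6}
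$$

whenever (A5) is strict. Inequality (A6) also holds, for any labels, whenever $s(Y)+s(Y')<2s(X)$.

*The recursion.* Let $y$ have independent sign coordinates with mean $x\in[-1,1]^N$. The expansion $F(y)=\sum_JF^J(x)\prod_{j\in J}(y_j-x_j)$ is orthogonal. Since $\|F(y)\|=1$,

$$
\sum_J\omega_J(x)\|F^J(x)\|^2=1,\qquad \omega_J(x)=\prod_{j\in J}(1-x_j^2).
$$

Let $X$ have level $t+D+1$, size at most $s_0$, and $a$ inputs with $1\le a\le D$. Differentiate the identity $2a$ times at zero and contract with $\Gamma=X\bar X$. Leibniz's rule gives

$$
0=\sum_{(S,S',Q)}\ \sum_J\ \sum_{i\in[N]^Q}\partial_i\omega_J(0)\,\big\langle F^J_{|S|},\ \Gamma_i\,F^J_{|S'|}\big\rangle. \tag{A7}
$$

The outer sum is over splits into left, right and pinned legs, and $\Gamma_i$ is the matrix with pinned values $i$. Only $|J|\le D$ contributes, so $\sum_i|\partial_i\omega_J(0)|\le C$. Also $\omega_J(0)=1$.

The natural split contributes $\nu(X)^2$. For each other clean split, fix a cut into $Y,Y'$. If equality holds in (A5), its contribution is $\nu(Y)^2\ge0$, because the tensors $F_a^J$ are symmetric. Otherwise its contribution has absolute value at most $\nu(Y)\nu(Y')$. For a split that is not clean, apply Lemma 3, Cauchy–Schwarz over $J$, and (A3).

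Discard the nonnegative contributions other than the natural one, and divide by $\eta^{|X|}$. We obtain

$$
\mu(X)^2\le C\sup\mu(Y)\mu(Y'), \tag{A8}
$$

where the supremum is over labeled branches of level $t$ and size at most $2s_0$ that satisfy (A6).

Let $A_t$ be the supremum of $\eta^{\theta_0\Phi(X)}\mu(X)$ over labeled branches of level $t$ and size at most $2s_0$. By (A4), $A_1\le C\eta^{-D}$, and branches with $a=0$ or $s(X)>s_0$ contribute at most $C$. Applying (A8) to the others gives, for $t\ge1$,

$$
A_{t+D+1}\le C\max\{1,\ \eta^{\theta_0\gamma}A_t\}.
$$

After $\lceil D/(\theta_0\gamma)\rceil$ iterations we reach a level $T$ with $A_T\le C$. Take for $X$ the single vertex $h$, with all its legs as inputs. Then $\Phi(X)\le2D$, so

$$
\|\langle h,F_k^\emptyset\rangle\|\le\nu(X)\le C\eta^{1/2-\theta}.\qquad∎
$$

**Theorem 1.** *For every $D\ge1$ and $\theta\in(0,1/4)$ there is $C$ such that, for all $N\ge2$, the class $\mathcal K_{N,D}$ is covered by $\exp(CN^3\log N)$ balls of radius $CN^{-1/4+\theta}$ in $L_2$ of the uniform measure.*

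*Proof.* Let $f=\langle u,F\rangle$ and $1\le k\le D$. By Lemma 4, $\nabla^kf(0)\in C\eta^{1/2-\theta}\mathcal Z_T^\circ$. Cover this set using Lemma 1. The Fourier coefficients of degree $k$ are entries of $\nabla^kf(0)$, so Parseval's identity turns these covers into an $L_2$-cover. Round the constant coefficient to a multiple of $1/N$. ∎

## Appendix B: Settings for one- and two-qubit gates

**Lemma 5.** *Uniformly random Pauli settings are admissible for a Clifford gate. Every one- or two-qubit gate $U$ has an admissible design with at most 225 further product settings.*

*Proof.* Let $U$ be Clifford, on a site of dimension $q$. For each nonidentity Pauli string $P$, choose a Pauli setting whose input basis diagonalizes $U^\dagger PU$ and whose output basis diagonalizes $P$. The outcomes with different input and output eigenvalues are flags. Summing $|\langle y|AU|s\rangle|^2$ over them gives

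$$
q\sum_{a:\ \sigma_aP=-P\sigma_a}|A_a|^2.
$$

Each nonidentity $\sigma_a$ anticommutes with exactly $q^2/2$ strings. Summing over $P$ proves (3).

The same argument applies to a single-qubit gate, a product of two such gates, or such a product composed with SWAP. In these cases take the input basis to be $U^\dagger$ applied to the output basis, which is again a product basis.

For any other two-qubit gate, write $\zeta=(y_1,y_2,s_1,s_2)\in(\mathbb C^2)^4$ and

$$
\lambda_\zeta(A)=(y_1\otimes y_2)^{\mathsf T}AU(s_1\otimes s_2).
$$

The polynomial $\lambda_\zeta(\mathbb 1)$ is irreducible. Indeed, it is linear in each of the four vectors, so a factorization would partition them into two groups. Invertibility of $U$ excludes splitting off one vector or the pair $\{y_1,y_2\}$. The other partitions give the cases already treated.

Let $\mathcal V$ be the zero set of this polynomial, and put $v(\zeta)=(\lambda_\zeta(\sigma_a))_{a\ne0}\in\mathbb C^{15}$. Choose a holomorphic chart $\zeta(\tau)$ at a smooth point of $\mathcal V$, with $\tau$ in a ball about zero.

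The vectors $v(\zeta(\tau))$ span $\mathbb C^{15}$. Otherwise $\lambda_\zeta(A)$ would vanish on the chart for some nonzero traceless $A$, and hence on all of $\mathcal V$ by irreducibility. By the Nullstellensatz and equality of degrees, it would be a constant multiple of $\lambda_\zeta(\mathbb 1)$. This forces $A\propto\mathbb 1$, a contradiction.

Suppose that a Hermitian matrix $Q$ satisfies $v^\dagger Qv=0$ on $\mathcal V$. The function $v(\zeta(\overline{\tau'}))^\dagger Q\,v(\zeta(\tau))$ is holomorphic in $(\tau,\tau')$ and vanishes for $\tau'=\bar\tau$. It therefore vanishes identically, and $Q=0$.

Thus the matrices $v(\zeta)v(\zeta)^\dagger$, for $\zeta\in\mathcal V$, span all Hermitian $15\times15$ matrices. The identity is a real combination of at most 225 of them. For each one, normalize $\bar y_1,\bar y_2,s_1,s_2$ and complete each vector to a single-qubit basis. Adding these settings gives (3). ∎

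## Appendix C: Proofs of sample complexity

Fix an admissible design for each gate of $\mathcal G$. We use two standard inequalities [13, Chapters 9 and 10]. Let $f$ be a function of independent finite random variables that is a sum of terms depending on at most $k$ variables each. Then $\|f\|_4\le C^k\|f\|_2$, where $C$ depends only on a lower bound on the nonzero probabilities. For real $f$ and uniform signs, also $\|f\|_2\le e^k\|f\|_1$.

**Lemma 6.** *Equation (5) holds, with $C$ depending only on the designs.*

*Proof.* The mean follows from (2) and (4). Let $B$ be the set of flagged sites. If $|B|>d$, every Pauli string in $K_j$ is the identity at some flagged site, so the outcome has probability zero.

Fix $B$ with $|B|\le d$, and fix its outcomes $z_B$. Let $\mathbb E_0$ denote expectation over the other sites under the product of the distributions $|\ell_z(\mathbb 1)|^2$. These distributions are supported exactly on the outcomes that are not flags. Define

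$$
\phi_{j,B,z_B}=\frac{(\bigotimes_b\ell_{z_b})(K_j)}{\prod_{b\notin B}\ell_{z_b}(\mathbb 1)}.
$$

This function has degree at most $d$, and (2) gives $\sum_{j,B,z_B}\mathbb E_0|\phi_{j,B,z_B}|^2=1$.

Outside $B$ we have $g_{00}=1$, and every other $g_{aa'}$ has mean zero under $\mathbb E_0$ by (4). Group the terms of $G_W$ by the set of sites outside $B$ at which $(\alpha_b,\beta_b)\ne(0,0)$. This set has at most $2d$ elements, and different groups are orthogonal. Each group has at most $256^{3d}$ terms, each bounded by $C^d|W_{\alpha\beta}|$.

Hence, for fixed $z_B$, the function $G_W$ has degree at most $2d$ and $\mathbb E_0|G_W|^2\le C^d\|W\|_2^2$. Cauchy–Schwarz and the fourth-moment inequality give

$$
\mathbb E|G_W|^2=\sum_{j,B,z_B}\mathbb E_0|G_W\phi_{j,B,z_B}|^2\le C^d\|W\|_2^2\sum_{j,B,z_B}\mathbb E_0|\phi_{j,B,z_B}|^2=C^d\|W\|_2^2.\qquad∎
$$

From now on, fix $p>\min\{16,2d+4\}$, so that $p>6$. Constants may depend on $d$, $p$ and $\mathcal G$. Put $\operatorname{Inf}_i=\sum_{\alpha:\alpha_i\ne0}\chi_{\alpha\alpha}$ for each qubit $i$, and note that $\sum_i\operatorname{Inf}_i\le d$.

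**Lemma 7.** *For every set $J$ of qubits and $\epsilon\in(0,1/2]$, there is a list $\mathcal N$ of process matrices of channels of degree at most $d$, with*

$$
\log|\mathcal N|\le C\epsilon^{2-p}+C\epsilon^{-4}\log(2+|J|).
$$

*Every channel of degree at most $d$ with $\operatorname{Inf}_i\le\epsilon^4$ for all $i\notin J$ is within $\ell_2$-distance $C\epsilon$ of the list.*

*Proof.* Write $\chi=\sum_je_je_j^\dagger$ with orthogonal vectors $e_j$ of nonincreasing norm. Then $\sum_j\|e_j\|^2=1$, and $K_j=\sum_\alpha e_{j\alpha}\sigma_\alpha$ are Kraus operators of the channel.

*Reduction to the cube.* Give each qubit two signs $(x_1,x_2)$. Choose a unitary taking $|0\rangle$ to the pure state with Bloch vector $(x_1,x_2,x_1x_2)/\sqrt3$. Let $R_x$ be the product of these unitaries over all qubits, and put

$$
F(x)=\big(R_x^\dagger K_jR_x|0^n\rangle\big)_j .
$$

This map has degree at most $2d$, and $\|F(x)\|=1$ by trace preservation. One of its complex coordinates is

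$$
f_j(x)=\langle0^n|R_x^\dagger K_jR_x|0^n\rangle=\sum_\alpha3^{-|\alpha|/2}e_{j\alpha}\,x^\alpha,
$$

where $|\alpha|$ is the weight and the $x^\alpha$ are distinct monomials. Distances between the functions and between their vectors $e_j$ therefore agree up to a factor $3^{d/2}$.

*Relevant qubits.* We use the junta argument for bounded polynomials [14, 15]. Let $f$ be the real or imaginary part of $f_j$, extended multilinearly. For a set $A$ of variables and a point $x$ of the cube, the polynomial $\tau\mapsto f(\tau x_A,x_{A^c})$ is bounded by one on $[-1,1]$. Markov's polynomial inequality gives $|\sum_{l\in A}x_l\partial_lf(x)|\le4d^2$. Hence $\sum_l|\partial_lf(x)|\le8d^2$, and so $\sum_l\|\partial_lf\|_2\le C$.

It follows that the numbers $\lambda_i=(\sum_{\alpha:\alpha_i\ne0}|e_{j\alpha}|^2)^{1/2}$ satisfy $\sum_i\lambda_i\le C$. Since $\lambda_i^2\le\operatorname{Inf}_i$, the set $Q=\{i:\lambda_i>\epsilon^2\}$ is contained in $J$. It has at most $C\epsilon^{-2}$ elements. Deleting the coefficients of $e_j$ not supported in $Q$ causes squared error at most $\sum_{i\notin Q}\lambda_i^2\le C\epsilon^2$.

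*Covering one Kraus operator.* For fixed $Q$, the truncated vectors have a $C\epsilon$-cover of logarithmic size at most $C\epsilon^{4-p}$. If $p>2d+4$, this follows by rounding their at most $C\epsilon^{-2d}$ entries.

Suppose instead that $p>16$. Truncation averages $f_j$ over the signs outside $Q$. The averaged function is a coordinate of the map $x_Q\mapsto F(x_Q,\cdot)$, which takes unit-norm values in the $L_2$-space of the other signs. Its real and imaginary parts therefore belong to $\mathcal K_{N,2d}$ for every $N\ge2|Q|$. Apply Theorem 1 with $N=\lceil C\epsilon^{-1/(1/4-\theta)}\rceil$, choosing $\theta$ so that $3/(1/4-\theta)<p-4$.

Including the choice of $Q$, each $e_j$ is within $C\epsilon$ of a vector $\tilde e_j$ from a fixed list of logarithmic size at most $C\epsilon^{4-p}+C\epsilon^{-2}\log(2+|J|)$.

*Covering the channel.* Let $m=\lceil\epsilon^{-2}\rceil$, and let $\Pi$ project onto the span of $\tilde e_1,\dots,\tilde e_m$. Since $\|e_j\|\le\epsilon$ for $j>m$, orthogonality gives

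$$
\|(1-\Pi)\chi\|_2^2=\sum_j\|e_j\|^2\,\|(1-\Pi)e_j\|^2\le C\epsilon^2.
$$

Thus $\|\chi-\Pi\chi\Pi\|_2\le C\epsilon$. For each possible $\Pi$, take an $\epsilon$-cover of the Frobenius unit ball of Hermitian matrices on its range. This adds at most $m^2\log(3/\epsilon)\le C\epsilon^{2-p}$ to the logarithmic size. Finally, replace each center by the process matrix of a channel of degree at most $d$ within distance $C\epsilon$, and discard the center if there is none. ∎

**Theorem 2.** *Fix $d\ge1$, $p>\min\{16,2d+4\}$ and a finite set $\mathcal G$ of one- and two-qubit gates. There is a constant $C$ with the following property. Let $\mathcal E$ be an $n$-qubit channel of degree at most $d$, let $\mathcal U$ be a known layer of gates from $\mathcal G$, and let $\epsilon,\delta\in(0,1/2]$. Then*

$$
C\,\epsilon^{-p}\log(1/\delta)
$$

*nonadaptive uses of $\mathcal E\circ\mathcal U$, with single-qubit preparations and measurements, suffice to output a channel of degree at most $d$ within $\ell_2$-distance $\epsilon$ of $\mathcal E$, with probability at least $1-\delta$. If the layer is Clifford or absent, uniformly random Pauli settings suffice.*

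*Proof.* All rounds follow the distribution of Sec. III. We process the data as follows.

1. Let $J$ consist of the qubits in the sites flagged during the first $M_1=\lceil C\epsilon^{-4}\log(2d/(\epsilon^4\delta))\rceil$ rounds. Form the list $\mathcal N$ of Lemma 7.
2. For all distinct $\chi',\chi''\in\mathcal N$, put $W=(\chi'-\chi'')/\|\chi'-\chi''\|_2$. From $M_2$ further rounds, compute the median-of-means estimate $m_W$ of $\mathbb E\operatorname{Re}G_W$.
3. Output a matrix $\hat\chi\in\mathcal N$ minimizing $\max_W|\operatorname{Tr}(W\hat\chi)-m_W|$.

Sum (2) over all sites other than $b$ and apply (3). This gives $\mathbb E\,c_{z_b}=\sum_{\alpha:\alpha_b\ne0}\chi_{\alpha\alpha}$. The site containing qubit $i$ is therefore flagged with probability at least $\operatorname{Inf}_i/\max_z|c_z|$. At most $d\epsilon^{-4}$ qubits have $\operatorname{Inf}_i>\epsilon^4$. By a union bound, $J$ contains all of them with probability at least $1-\delta/2$. In that case some $\chi^*\in\mathcal N$ satisfies $\|\chi^*-\chi\|_2\le C\epsilon$.

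Each round has at most $d$ flags, so $|J|\le2dM_1$ always. By Lemma 6 and a union bound, $C\epsilon^{-2}\log(2|\mathcal N|^2/\delta)$ further rounds make every $m_W$ accurate to $\epsilon$, with probability at least $1-\delta/2$. By Lemma 7 and $p>6$, this number is at most

$$
C\epsilon^{-p}+C\epsilon^{-6}\log\frac1{\epsilon\delta}\le C\epsilon^{-p}\log\frac1\delta .
$$

We can thus fix $M_2$ in advance, and $M_1$ obeys the same bound.

When both events occur, $\chi^*$ has objective value at most $C\epsilon$ in step 3, and so does $\hat\chi$. Testing in the direction $\hat\chi-\chi^*$ gives $\|\hat\chi-\chi^*\|_2\le C\epsilon$. Hence $\|\hat\chi-\chi\|_2\le C\epsilon$. Rescaling $\epsilon$ by a constant completes the proof. ∎

**Theorem 3.** *For sufficiently small $\epsilon$ and $n\ge\epsilon^{-2}$, learning channels of degree one to $\ell_2$-error $\epsilon$ with probability $2/3$ requires $\Omega(\epsilon^{-4})$ uses. This holds even for adaptive protocols with quantum memory.*

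*Proof.* Put $N=\lfloor\epsilon^{-2}/100\rfloor$. For an $N\times N$ sign matrix $A$ with $\|A\|_{\rm op}\le3\sqrt N$, define a process matrix on the strings $Z_1,\dots,Z_{2N}$ by

$$
\chi_A=\frac1{2N}\begin{pmatrix}\mathbb 1&-iA/(3\sqrt N)\\ iA^{\mathsf T}/(3\sqrt N)&\mathbb 1\end{pmatrix}.
$$

Then $0\preceq\chi_A\preceq2\chi_0$, where $\chi_0=\mathbb 1/(2N)$. These maps preserve trace because the $Z_i$ commute and the off-diagonal part is antisymmetric.

A random sign matrix has norm $(2+o(1))\sqrt N$ with probability tending to one [16]. A Hamming ball of radius $N^2/4$ contains at most $2^{0.82N^2}$ matrices. For large $N$, greedy selection therefore gives at least $2^{0.18N^2-1}$ allowed matrices at pairwise Hamming distance at least $N^2/4$. Their process matrices are at distance at least $\sqrt2/(6\sqrt N)>2\epsilon$.

The probability of any event in an $M$-use protocol is multilinear in the $M$ channels and nonnegative on completely positive maps. Its value under $\chi_A$ is thus at most $2^M$ times its value under $\chi_0$. The success events for the selected matrices are disjoint. Summing over them gives $\frac23\,2^{0.18N^2-1}\le2^M$. ∎
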